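# Global Convergence of Component Splitting in Gaussian Mixtures and its Failure for Fixed Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine whether the local operation of splitting a component leads to the global maximum of the likelihood of a Gaussian mixture. If the covariances are variable parameters, it does. EM alternated with random splits of an arbitrarily small fixed radius converges to the data density in Kullback–Leibler divergence. This holds from every initial condition, in every dimension $D$, and for every density with finite variance and entropy. If the covariance is fixed, there are suboptimal maxima which no small split can leave, even when the true means are separated by order $\sqrt D$. The squared error of such a point with $H$ components is at most $8\log H$, and this order is sharp.

## 1 Introduction

Fukumizu, Akaho and Amari [1] showed that duplicating a component at a critical point of a mixture likelihood gives a line of critical points. A matrix $\tilde R$ distinguishes lines of maxima from lines of saddles. For Gaussian components with variable covariances, the heat equation forces a nondegenerate $\tilde R$ to have a positive eigenvalue. They proposed EM with component splitting on this basis, to remove the dependence of EM on its initial condition. Their theory is local, and leaves open whether splitting achieves this aim.

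Existing global results need strong conditions. Bad local maxima occur already for three equally weighted components [2]. With free weights and a known common variance, population EM converges globally in one dimension [3]. In higher dimensions, over-parametrized gradient EM succeeds from a random start for well-separated components with identity covariance [4], but can need exponential time at separation $D^{1/2-\epsilon}$ [5]. Greedy insertion [6] needs no separation, but requires a global search for each new component. Its practical version [7] generates candidates from existing components and loses the guarantee. Splitting has also been studied as a second-order descent on the space of mixing distributions [8].

This paper shows that the answer depends on whether the covariances are learned. If they are, local splitting has a uniform ascent property (Theorem 1), and EM with local splitting is globally convergent and statistically consistent (Theorem 3). Neither separation nor a correctly specified model is assumed. The result covers all the Gaussian models of [1].

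If the covariance is fixed, we bound the error of every point at which the criterion of [1] finds no ascending split (Theorem 4). We also construct well-separated mixtures for which splitting is trapped (Theorem 5). The one-dimensional result of [3], that every suboptimal critical point has an ascending split, thus fails in high dimensions.

## 2 Splitting with Variable Covariances

### 2.1 Splits of a Component

Let $\phi_\beta$ be the Gaussian density on $\mathbb R^D$ with parameter $\beta=(\mu,V)\in\Theta=\mathbb R^D\times\mathcal V$. Here $\mathcal V$ is a nonempty Borel set of positive definite matrices, and $\Theta$ has the Euclidean distance. Let $P$ be the data distribution, with density $p$. We make two assumptions.

**(A-1)** If $V\in\mathcal V$, $t>0$ and $\eta\ge0$, then $tV+\eta I\in\mathcal V$.

**(A-2)** $\int|x|^2p<\infty$ and $\int p\,|\log p|<\infty$.

Full, diagonal and scalar covariances satisfy (A-1), as do factor analyzers and probabilistic PCA. We write $\Theta_\eta=\{\beta\in\Theta:V\succeq\eta I\}$.

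A mixture $f=\sum_{j=1}^Hc_j\phi_{\beta_j}$ has mixing distribution $Q=\sum_jc_j\delta_{\beta_j}$. Components of weight zero are discarded. Define

$$L(f)=\int p\log f,\qquad \mathrm{KL}(f)=L(p)-L(f),\qquad g(\beta)=\int\phi_\beta\,\frac pf .$$

The function $g$ is Lindsay's gradient function [9]. The responsibility $\gamma_j=c_j\phi_{\beta_j}/f$ satisfies $\int p\gamma_j=c_jg(\beta_j)$.

A *split* moves a fraction $\lambda$ of the $j$-th component to a new parameter $\beta$:

$$f_{j,\beta,\lambda}=f+\lambda c_j(\phi_\beta-\phi_{\beta_j}).$$

At a critical point, $\beta=\beta_j$ gives the critical line of [1]. The gain after line search is

$$G_j(\beta)=\max_{0\le\lambda\le1}L(f_{j,\beta,\lambda})-L(f)\ \ge0 .$$

We have $f_{j,\beta,\lambda}/f\ge(1-\lambda\gamma_j)(1+\lambda c_j\phi_\beta/f)$. Concavity of the logarithm therefore gives, for $0<\lambda<1$,

$$G_j(\beta)\ \ge\ c_j\Big\{\int p\log\Big(1+\lambda\frac{\phi_\beta}f\Big)+g(\beta_j)\log(1-\lambda)\Big\}.\tag{1}$$

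Fix a radius $r>0$ and a probability measure $\nu$ on $\Theta$ which charges every nonempty relatively open set. The average gain of the splits of radius $r$ is measured by

$$\Gamma_\eta(f)=\sum_jc_j\int_{\{\beta\in\Theta_\eta:\,|\beta-\beta_j|<r\}}G_j(\beta)\,d\nu(\beta).$$

### 2.2 Uniform Ascent

**Theorem 1 (Uniform Ascent).** *Suppose that (A-1) and (A-2) hold, and let $0<\varepsilon<M$. There is $\delta>0$ such that, for every $H$, every $H$-component mixture $f$ with $\varepsilon\le\mathrm{KL}(f)\le M$ satisfies one of the following.*

*(i) Some change of the weights increases $L$ by at least $\delta$.*

*(ii) $\Gamma_\delta(f)\ge\delta/H$.*

*Remark:* The constant $\delta$ does not depend on $H$. The components may coincide, be nearly singular, or lie arbitrarily far away.

*Proof.* Suppose the assertion is false. Take $f_n$ which violates both (i) and (ii) for $\delta=1/n$, and write $H_n,Q_n,g_n$ accordingly. Put $L_*=\liminf L(f_n)\le L(p)-\varepsilon$.

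*Step 1: a limit of the mixing distributions.* By Jensen's inequality, the EM update $c_j\mapsto c_jg_n(\beta_j)$ increases $L$ by at least $\sum_jc_jg_n(\beta_j)\log g_n(\beta_j)$. Since (i) fails, Pinsker's inequality gives

$$\int|g_n-1|\,dQ_n\to0.\tag{2}$$

We have $\int p\log^+(p/f_n)\le M+1$, so $P(p>Tf_n)\le(M+1)/\log T$ for $T>1$. Hence, for any ball $U\subset\mathbb R^D$ and $\rho>0$,

$$\int_{|\beta|>\rho}g_n\,dQ_n=\int p\sum_{|\beta_j|>\rho}\gamma_j\ \le\ P(U^c)+\frac{M+1}{\log T}+T\sup_{|\beta|>\rho}\int_U\phi_\beta .$$

The supremum tends to zero as $\rho\to\infty$. Together with eq.(2), this shows that $(Q_n)$ is tight on the closure $\bar\Theta$, which includes singular covariances.

Passing to a subsequence, $Q_n\to Q$ weakly, and so $f_n\,dx\to F=\int N(\mu,V)\,dQ$ weakly. Let $\bar f$ be the density of the absolutely continuous part of $F$. Relative entropy is weakly lower semicontinuous, so

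$$P\ll F,\qquad L(\bar f)\ge L_*.\tag{3}$$

*Step 2: comparison with nearby components.* Define

$$\mathcal A=\{(\mu,V)\in\bar\Theta:\ V\succ0,\ \operatorname{dist}((\mu,V),\operatorname{supp}Q)<r\}.\tag{4}$$

Since (ii) fails, along a further subsequence we have, for $\nu$-almost every $\beta$,

$$H_n\sum_{j:\,|\beta_j-\beta|<r}c_jG_j(\beta)\to0.\tag{5}$$

Call $\beta\in\mathcal A\cap\Theta$ *good* if eq.(5) holds. The good points are dense in $\mathcal A$.

Fix a good $\beta$ and $a>0$. Consider the components with $|\beta_j-\beta|<r$ and $g_n(\beta_j)\le1+a$. By weak convergence and eq.(2), their total weight is at least some $\kappa>0$ for all large $n$. Their weights thus satisfy $H_n\sum c_j^2\ge\kappa^2$. We insert eq.(1) into eq.(5) for these components, drop the other terms, and let $a\to0$. This gives

$$\limsup_n\int p\log(1+\lambda\phi_\beta/f_n)\le-\log(1-\lambda)\qquad(0<\lambda<1).\tag{6}$$

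Eq.(6) also holds with $\phi_\beta$ replaced by a finite mixture $\tilde f=\sum_ia_i\phi_i$ of good components. Indeed,

$$\log(1+\lambda\tilde f/f_n)\le\sum_i\log(1+\lambda a_i\phi_i/f_n),\qquad-\sum_i\log(1-\lambda a_i)\le-\log(1-\lambda).$$

Using $\log(1+\lambda y)\ge\log(1+\lambda)+\frac\lambda{1+\lambda}\log y$, we obtain $L(\tilde f)-L_*\le-\frac{1+\lambda}\lambda\log(1-\lambda^2)$. Letting $\lambda\to0$ gives

$$L(\tilde f)\le L_*.\tag{7}$$

*Step 3: local optimality of the limit.* Let $\varphi_\eta$ be the density of $N(0,\eta I)$. For small $\eta$, (A-1) shows that $F*\varphi_\eta$ is a mixture over $\mathcal A$. It is therefore a limit, in $L^1$ and almost everywhere, of finite mixtures of good components. Also, $F*\varphi_\eta\to\bar f$ almost everywhere as $\eta\to0$, by the differentiation theorem for finite measures.

Fix $\beta\in\mathcal A$ and $0<t<1$. Apply Fatou's lemma to eq.(7) along these two limits, approximating $\beta$ by good points in the first. We get

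$$L\big((1-t)\bar f+t\phi_\beta\big)\le L_*\le L(\bar f).\tag{8}$$

Here the component of weight $t$ supplies the integrable lower bound $-C(1+|x|^2)$ for the logarithms.

Letting $t\to0$ in eq.(8) shows $L(\bar f)=L_*<L(p)$, so $F\ne P$. On the other hand, $t^{-1}\log(1-t+t\phi_\beta/\bar f)$ increases to $\phi_\beta/\bar f-1$ as $t\downarrow0$. Monotone convergence in eq.(8) gives $\int\phi_\beta\,p/\bar f\le1$ for all $\beta\in\mathcal A$. This contradicts Lemma 2 below. $\square$

**Lemma 2.** *Let $Q$ be a probability measure on $\bar\Theta$, and define $F$, $\bar f$ and $\mathcal A$ as above. If $P\ll F$ and $\int\phi_\beta\,p/\bar f\le1$ for all $\beta\in\mathcal A$, then $F=P$.*

*Proof.* We adapt the classical martingale proof of the strong maximum principle for the heat equation to singular components. Let $\mathcal N$ be a Lebesgue null set carrying the singular part of $F$. Put $h=p/\bar f$ on $\{\bar f>0\}\setminus\mathcal N$, and $h=0$ elsewhere. Then $h=dP/dF$.

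Draw $\beta=(\mu,V)$ from $Q$, and let $W_s$ be an independent standard Brownian motion in $\mathbb R^D$. Let $\mathcal F_s$ be generated by $\beta$ and the path up to time $s$. Define

$$\beta_s=(\mu+V^{1/2}W_s,\ (1-s)V),\qquad Y=\mu+V^{1/2}W_1 .$$

Then $Y\sim F$. Let $T$ be the minimum of $1/2$ and the first time at which $|\beta_s-\beta|=r/2$. Given $\mathcal F_T$, the vector $Y$ is Gaussian with parameter $\beta_T$. For $0<\eta\sqrt D<r/2$, we have $\beta_T+(0,\eta I)\in\mathcal A$.

For an event $\mathcal B\in\mathcal F_T$, the measure $F_{\mathcal B}=\Pr(Y\in\cdot\,,\mathcal B)$ is bounded by $F$. Its singular part is thus carried by $\mathcal N$, where $h=0$. The differentiation theorem and Fatou's lemma give

$$E[h(Y)1_{\mathcal B}]\le\liminf_{\eta\to0}\int h\,(F_{\mathcal B}*\varphi_\eta)=\liminf_{\eta\to0}E\Big[1_{\mathcal B}\int h\,\phi_{\beta_T+(0,\eta I)}\Big]\le\Pr(\mathcal B).$$

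Since $Eh(Y)=1$, it follows that $E[h(Y)\mid\mathcal F_T]=1$. Hence $E[h(Y)\mid\mathcal F_s]=1$ almost surely on $\{T>s\}$, for every rational $s$.

Given $\beta$, the event $\{T>s\}$ has positive probability for some rational $s>0$. Thus, for $Q$-almost every $\beta$, the function

$$z\mapsto\int h(\mu+V^{1/2}y)\,\varphi_{1-s}(y-z)\,dy$$

equals one on a set of positive Lebesgue measure. It is finite and real analytic on $\mathbb R^D$, because $E[h(Y)\mid\beta]<\infty$ and $1-s<1$. So it is identically one. Uniqueness of the Laplace transform gives $h(\mu+V^{1/2}y)=1$ for almost every $y$. Therefore $h(Y)=1$ almost surely, which means $F=P$. $\square$

### 2.3 EM with Local Splitting

The objective $\hat L$ in Algorithm 1 is either $L$ or the sample likelihood $L_N(f)=\frac1N\sum_i\log f(X^{(i)})$, where $X^{(1)},\dots,X^{(N)}$ are drawn independently from $p$. As $L_N$ is unbounded, we allow a variance floor $\eta\ge0$.

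---

**Algorithm 1 : EM with local splitting**

Start from a mixture with components in $\Theta_\eta$, and repeat for $n=0,1,2,\dots$

1. Maximize $\hat L$ over the weights, which is a concave problem. Call the result $f_n$.
2. Draw $j$ with probability $c_j$. Draw $\beta$ from $\nu$ conditioned on $\{\beta\in\Theta_\eta:|\beta-\beta_j|<r\}$.
3. Split the $j$-th component toward $\beta$, choosing $\lambda\in[0,1]$ to maximize $\hat L$.
4. Run any number of EM steps within $\Theta_\eta$.

---

Step 4 may be any procedure which stays in $\Theta_\eta$, does not decrease $\hat L$, and returns at most one more component than $f_n$ has. In particular, it may try the eigenvector split of [1] and keep the better result.

**Theorem 3 (Global Convergence).** *Suppose that (A-1) and (A-2) hold. Fix any $r>0$ and any initial mixture.*

*(i) If $\hat L=L$ and $\eta=0$, then $\mathrm{KL}(f_n)\to0$ almost surely.*

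*(ii) If $\hat L=L_N$, then for each $\varepsilon>0$ there are $\eta_0>0$ and $n_0$ such that, for all $0<\eta\le\eta_0$ and $n\ge n_0$,*

$$\limsup_{N\to\infty}\Pr\big(\mathrm{KL}(f_n)>\varepsilon\big)\le\varepsilon .$$

*Proof.* Let the initial mixture $f^\circ$ have $H_0$ components. Assume $\varepsilon<1$, put $M=\mathrm{KL}(f^\circ)+1$, and take $\delta$ from Theorem 1 for $\varepsilon/2$ and $M$.

(i) Step 1 excludes the first alternative of Theorem 1. Thus, if $\mathrm{KL}(f_i)\ge\varepsilon/2$, the conditional expectation of the gain in round $i$ is at least $\delta/(H_0+i)$. All gains are nonnegative and their sum is at most $M$. Hence

$$\Pr\big(\mathrm{KL}(f_n)>\varepsilon\big)\sum_{i<n}\frac\delta{H_0+i}\le M.\tag{9}$$

The series diverges and $\mathrm{KL}(f_n)$ is nonincreasing, which proves (i).

(ii) Choose $\eta_0\le\delta$ so that $\Theta_{\eta_0}$ contains the components of $f^\circ$. Fix $\eta\le\eta_0$ and $n$, and take a positive $\zeta<\frac14\min\{\varepsilon,\delta/(H_0+n)\}$. Apply Lemma 7 in Appendix with $H=H_0+n$. With probability tending to one, $|L_N-L|\le\zeta$ at $f_0,\dots,f_n$, and at every reweighting or split of $f_i$ $(i<n)$ which does not decrease $L$. Condition on such a sample.

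Each $f_i$ then has $\mathrm{KL}(f_i)\le M$, and no reweighting increases $L$ by $\delta$. If $\mathrm{KL}(f_i)\ge\varepsilon/2$, the expected gain of $L_N$ in round $i$ is at least $\delta/(H_0+i)-2\zeta$. The total gain is at most $M$. Moreover, $\mathrm{KL}(f_n)>\varepsilon$ implies $\mathrm{KL}(f_i)\ge\varepsilon/2$ for all $i<n$. So eq.(9) holds with $\delta/2$ in place of $\delta$, and it suffices to take $n_0$ large. $\square$

## 3 Splitting with a Fixed Covariance

We now fix $V=I$, so that (A-1) fails. Let $\phi$ be the standard Gaussian density, and suppose that the model is correct:

$$p(x)=\sum_{s=1}^K\pi_s\phi(x-\theta_s),\qquad f(x)=\sum_{j=1}^Hc_j\phi(x-\mu_j).$$

We call $f$ *split-stable* if, for all $j$,

$$g(\mu_j)=1,\qquad\nabla g(\mu_j)=0,\qquad\nabla^2g(\mu_j)\preceq0.\tag{10}$$

The first two conditions say that $f$ is a critical point. The matrix $\nabla^2g(\mu_j)$ is the population version of $\tilde R$ in [1]; see also [8].

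We call a split-stable $f$ a *trap* if all these matrices are negative definite. Then $g\le1$ within some distance $r>0$ of the $\mu_j$. If a mixture $f'$ has mixing distribution $Q'$ supported in this region, Jensen's inequality gives $L(f')-L(f)\le\log\int g\,dQ'\le0$. A trap thus survives simultaneous small splits of all its components, into any number of pieces and with any new weights. Algorithm 1 with a small radius and ordinary EM never leaves it.

### 3.1 Accuracy of Split-Stable Points

Write an observation as $X=\theta+Z$, where $\theta$ is the true mean which generated it and $Z$ is standard Gaussian. Assign $X$ to a fitted component $J$ with probabilities $\gamma_j(X)$, and put $\mu=\mu_J$.

**Theorem 4.** *If $f$ is split-stable, then $\Pr(J=j)=c_j$ and*

$$E|\mu-\theta|^2\le\min\big\{8\log H,\ 14\,(D^2\log K)^{1/3}\big\}.$$

*In particular, the same bound holds for the squared 2-Wasserstein distance between the fitted and the true mixing distributions.*

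*Proof.* We use a standard inequality (cf. [10]). If a random vector $Y$ takes at most $k$ values given $\theta$, then

$$E[Z\cdot Y]\le\sqrt{2\log k\;E|Y|^2}.\tag{11}$$

Indeed, for an event $\mathcal B$ and $y=E[Z\mid\mathcal B]$, Jensen's inequality gives $\Pr(\mathcal B)e^{|y|^2}\le e^{|y|^2/2}$. Applying this conditionally on $\theta$ yields $E|E[Z\mid Y,\theta]|^2\le2\log k$, and eq.(11) follows by the Cauchy–Schwarz inequality.

Eq.(10) means $\Pr(J=j)=c_j$, $E[X\mid J]=\mu$ and $\operatorname{Cov}(X\mid J)\preceq I$. Put

$$\mathcal E=E|\mu-\theta|^2,\qquad U=E[Z\cdot\mu]=E[Z\cdot(\mu-\theta)].$$

Expanding $E|X-\mu|^2\le D$ gives $\mathcal E\le2U$. By eq.(11), $U\le\sqrt{2\mathcal E\log H}$, which proves the first bound. We also have $U\le\sqrt{D\mathcal E}$, so $U\le2D$.

For the second bound we use Gaussian integration by parts, as in [11]. Let $m=\sum_j\gamma_j(X)\mu_j$, $\tilde m=E[m\mid J,\theta]$ and $z=E[Z\mid J,\theta]$. From $\nabla\gamma_j=\gamma_j(\mu_j-m)$ we obtain

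$$z=\mu-\tilde m,\qquad U=E[Z\cdot m]=E|\mu-m|^2 .$$

With $T=E|m-\tilde m|^2$, orthogonality gives $U=E|z|^2+T$. Further, $E|z|^2=E[Z\cdot(m-\tilde m)]\le\sqrt{DT}$. Since $T\le U\le2D$,

$$U\le(1+\sqrt2)\sqrt{DT}.\tag{12}$$

Draw $\theta'$ from the law of $\theta$ given $J$, conditionally independently of $(\theta,Z)$. Since $E[\theta\mid J]=\mu-E[Z\mid J]$,

$$E[Z\cdot(\theta'-\theta)]=U-E|E[Z\mid J]|^2\ge U-E|z|^2=T.$$

Also $E|\theta'-\theta|^2=2E|\theta-E[\theta\mid J]|^2\le2\mathcal E\le4U$. So eq.(11) gives $T^2\le8U\log K$. With eq.(12) we get $U^3\le288D^2\log K$, and $\mathcal E\le2U$ completes the proof. $\square$

Suppose the true means are at least $\Delta$ apart. Labelling each fitted component by its nearest true mean then misclassifies a fraction at most $32\log H/\Delta^2$ of the data. If $H$ is polynomial in $K$, a separation of order $\sqrt{\log K}$ makes this small in every dimension. Below this order, the means cannot in general be learned from polynomially many samples [12].

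### 3.2 Traps for Well-Separated Mixtures

**Theorem 5.** *There are absolute constants $c,C>0$ such that each of the following occurs for infinitely many $D$, with $K\le D^C$.*

*(i) The true means are at least $c\sqrt D$ apart, and there is a trap with $H\le CD$ and $\mathrm{KL}(f)\ge c$. All true means but one are at distance at least $c\sqrt D$ from every fitted mean.*

*(ii) The true weights are equal, the true means are at least $cD^{1/4}$ apart, and there is a trap with $\log H\le C\sqrt D\log D$ and $\mathrm{KL}(f)\ge c\sqrt D$. All true means are at distance at least $cD^{1/4}$ from every fitted mean.*

*Proof.* The true means will be dense words of a binary code, and the fitted means short pieces of those words.

*Step 1: the code.* Fix an integer $\ell$, and let $n=2^k$. We index the $d=7^\ell n$ coordinates of $\mathbb R^d$ by $a=(i;a_1,\dots,a_\ell)$, with $i\in\mathbb F_2^k$ and $a_s\in\mathbb F_2^3\setminus\{0\}$. A *row* is a set of seven coordinates obtained by varying one $a_s$. Each coordinate lies in $\ell$ rows, and two distinct rows share at most one coordinate. A coordinate outside a row $e$ lies in at most one row meeting $e$.

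Put $\hat a=(1,i)\otimes a_1\otimes\dots\otimes a_\ell$. Let $\mathcal C$ be the group of sign vectors $\sigma_a=(-1)^{\omega(\hat a)}$, where $\omega$ ranges over the linear functionals on the tensor space. This is a tensor product of a first-order Reed–Muller code and simplex codes. It has $(2n)^{3^\ell}$ words. Distinct words differ in at least $n/2$ coordinates, because $\omega(\hat a)$ is affine in $i$.

The tensors $\hat a$ are distinct and nonzero. The sum of two of them has rank one only if they differ in exactly one factor, and it is not of the form $\hat a$ if that factor is the first. For a uniformly random word $\sigma$, we therefore have the following.

**(C-1)** $E\sigma=0$ and $E\sigma\sigma^T=I$. The moment $E\sigma_a\sigma_{a'}\sigma_{a''}$ is one if the three coordinates lie in a row and their varying entries sum to zero. Otherwise it is zero.

The tensors of a row $e$, together with zero, form a three-dimensional subspace. This gives a second property.

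**(C-2)** The sum $S=\sum_{a\in e}\sigma_a$ is $7$ or $-1$. For each $a'\notin e$, some word equals $1$ on $e$ and $-1$ at $a'$.

Consequently $\exp(xS)=A(x)+B(x)S$, where

$$A(x)=\tfrac18(e^{7x}+7e^{-x})=1+O(x^2),\qquad B(x)=\tfrac18(e^{7x}-e^{-x})=x+3x^2+O(x^3).$$

*Step 2: a critical point.* Take constants $t,\tau>0$, and put $b=t^2$, $\xi=t\tau$ and $v=7b/d$. Let $Q_0$ be the law of the vector which equals $t\sigma$ on an independent uniformly random row and is zero elsewhere. It is uniform on $8\ell d/7$ atoms. Let $f_0$ be its Gaussian mixture, and define

$$p_0=\phi,\qquad p_1=E\,\phi(\cdot-\tau\sigma),\qquad g_s(\mu)=\int\phi(x-\mu)\frac{p_s(x)}{f_0(x)}\,dx\quad(s=0,1).$$

Consider the group generated by multiplication by words, translations of $i$, invertible linear maps of each $a_s$, and permutations of $a_1,\dots,a_\ell$. It acts orthogonally, preserves $\mathcal C$ and $Q_0$, and is transitive on the atoms. Since $\int g_s\,dQ_0=1$, we have $g_0=g_1=1$ at every atom.

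Fix a row $e$ and the atom $u_0=t\mathbf 1_e$. The stabilizer of $u_0$ is transitive on $e$, so by (C-2) it fixes only multiples of $u_0$. Hence there are numbers $\alpha_0,\alpha_1$ such that, at every atom $u$,

$$\nabla g_0(u)=-\alpha_0u,\qquad\nabla g_1(u)=\alpha_1u .$$

Write $A=A(\xi)$ and $B=B(\xi)$. Let $\Pi$ be the projection onto the coordinates in $e$, and put

$$\kappa=\frac{B(b)+(\ell-1)\sinh b}{\ell b}.$$

Lemma 6 in Appendix shows that, as $n\to\infty$,

$$\begin{aligned}
\alpha_0&=v\kappa+o(v),&\nabla^2g_0(u_0)&\preceq-v\big(1-\tfrac1\ell\big)\big\{(\cosh b)\Pi+(I-\Pi)\big\}+o(v)I,\\
\alpha_1&=\frac{\tau^2B}{\xi A}+o(1),\quad&\nabla^2g_1(u_0)&\preceq\frac{\tau^2}A\big\{(A+6B)\Pi+(A+B)(I-\Pi)\big\}+o(1)I.
\end{aligned}\tag{13}$$

Put $q=\alpha_0/(\alpha_0+\alpha_1)$, which is positive and of order $1/n$. For the data density $p=(1-q)p_0+qp_1$, the gradient function of $f_0$ is $(1-q)g_0+qg_1$. Thus $f_0$ is an exact critical point.

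*Step 3: negative definiteness.* Let $R=(1-q)\nabla^2g_0(u_0)+q\nabla^2g_1(u_0)$. We have $q\tau^2/A=v\kappa\xi/B+o(v)$. By eq.(13), $R\preceq-c'vI$ for some $c'>0$ and all large $n$, provided that

$$\kappa\xi\frac{A+6B}B<\big(1-\tfrac1\ell\big)\cosh b,\qquad\kappa\xi\frac{A+B}B<1-\tfrac1\ell.\tag{14}$$

As $\ell\to\infty$, $\kappa\to(\sinh b)/b$. In this limit the two conditions become

$$\tfrac16b^2+3\xi+O(b^4+\xi^2)<\tfrac12b^2,\qquad\tfrac16b^2-2\xi+O(b^4+\xi^2)<0 .$$

Both hold for $\xi=b^2/10$ and small $b$. Fix such a $b$, then a large $\ell$, and then a compact interval around $b^2/10$ on which eq.(14) holds for all $\xi$. By symmetry, the Hessians at the other atoms are conjugate to $R$. So $f_0$ is a trap for all large $n$.

The true means $0$ and $\tau\sigma$ are at least $\tau\sqrt{2n}$ apart. Each $\tau\sigma$ is at distance at least $\tau\sqrt d-t\sqrt7$ from every atom. Bounding $p$ below by the generating component, and using Jensen's inequality for $f_0$, gives

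$$\int p\log\frac p\phi\ge\frac{q\tau^2d}2-O\Big(\frac{\log n}n\Big),\qquad\int p\log\frac{f_0}\phi\le\log(1-q+qA).$$

Hence $\mathrm{KL}(f_0)$ is bounded below by a positive constant. This proves (i) with $D=d$.

*Step 4: equal weights.* The number $1/q=1+\alpha_1/\alpha_0$ is continuous in $\xi$. Here $\alpha_0$ is independent of $\xi$ and of order $1/n$, while $\alpha_1$ tends to the nonconstant analytic function $\xi B/(bA)$. For large $n$, we can therefore choose $\xi$ in the fixed interval so that $m=1/q$ is an integer.

On $(\mathbb R^d)^m$, let $f=f_0^{\otimes m}$. Let the true mean equal $\tau\sigma$ in one uniformly chosen factor and zero in the others. The gradient function is

$$g(\mu^1,\dots,\mu^m)=\frac1m\sum_ig_1(\mu^i)\prod_{i'\ne i}g_0(\mu^{i'}).$$

At each fitted mean, $g=1$ and $\nabla g=0$. Put $y_i=\nabla g_0(\mu^i)$, so that $q\nabla g_1(\mu^i)=-(1-q)y_i$. The $i$-th diagonal block $R_i$ of the Hessian is conjugate to $R$. The $(i,i')$ block for $i\ne i'$ is

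$$\{-2(1-q)+1-2q\}\,y_iy_{i'}^T=-y_iy_{i'}^T .$$

Thus $\nabla^2g\preceq\operatorname{diag}(R_i+y_iy_i^T)$. This is negative definite for large $n$, because $|y_i|^2=O(v^2)$. So $f$ is a trap.

Now $D=md$ is of order $n^2$, $K=m|\mathcal C|$ is polynomial in $n$, and $\log H=O(n\log n)$. The distance bounds of Step 3 remain valid. The same two likelihood estimates give $\mathrm{KL}(f)\ge\tau^2d/2-\log K-\log A$. This proves (ii). $\square$

*Remark:* Take product copies of one fixed pair $(p,f)$ from (i). The gradient functions multiply, so the product is again a trap. Both the squared Wasserstein distance and $\log H$ are proportional to the number of copies. The bound $8\log H$ of Theorem 4 is therefore sharp up to its constant. By (ii), it remains sharp up to a factor $\log D$ for equally weighted, well-separated mixtures with $K\le D^C$.

## 4 Discussions

The heat equation, used in [1] to find a positive eigenvalue, also governs the global behavior of splitting. A Gaussian with variable covariance is an average of nearby narrower Gaussians, so a misfit anywhere can be detected near the existing components. With a fixed covariance this mechanism is absent, and traps occur. The obstruction at separation $c\sqrt D$ is a permanent feature of the likelihood, whereas the one in [5] is a lower bound on running time.

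The constant in Theorem 1 comes from compactness, and we obtain no rate of convergence. Theorem 3 concerns the density, with a growing number of components. It does not assert recovery of a finite mixture at its true size.

The results of Section 3 concern the population likelihood. The constants in the construction are very large, and we do not claim that a run started from one Gaussian visits these traps. For polynomial $K$ and unrestricted $H$, traps can miss every true mean at separation $cD^{1/4}$, while all split-stable points classify most of the data correctly at separation $CD^{1/3}(\log D)^{1/6}$. The exact exponent is left open.

## Appendix

**Lemma 6.** *For fixed $t$ and $\ell$, eq.(13) holds as $n\to\infty$, uniformly for $\tau$ in compact subsets of $(0,\infty)$.*

*Proof.* Put $w=f_0/\phi$ and $\psi(y)=E[1/w(y+Z)]$. Completing the square gives

$$g_0(\mu)=\psi(\mu),\qquad g_1(\mu)=E_\sigma\big[\exp(\tau\sigma\cdot\mu)\,\psi(\tau\sigma+\mu)\big].$$

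We compare these functions with

$$\Phi(y)=Ew(y+Z)=\int\exp(u\cdot y)\,dQ_0(u),\qquad\Psi(y)=E\exp(\tau\sigma\cdot y).$$

Matrix errors below are in the operator norm.

*Linearization.* Call the coordinates with a common $i$ a *block*. Then $w(x)=\frac1n\sum_iw_0(x^{(i)})$, where $x^{(i)}$ is the $i$-th block and $w_0$ is a finite sum of exponentials independent of $n$. Jensen's inequality gives $w\ge\exp(-7b/2)$.

Let $y$ have bounded entries. Then $w(y+Z)$ has variance $O(1/n)$. Each block of $\nabla w(y+Z)$, and of the block diagonal matrix $\nabla^2w(y+Z)$, is $O(1/n)$ in $L^2$. We have

$$\nabla\psi=-E\frac{\nabla w}{w^2},\qquad\nabla^2\psi=-E\frac{\nabla^2w}{w^2}+2E\frac{\nabla w\nabla w^T}{w^3}.\tag{15}$$

It follows that $\psi(y)=1/\Phi(y)+o(1)$, $|\nabla\psi(y)|=O(n^{-1/2})$ and $\|\nabla^2\psi(y)\|=O(1/n)$, uniformly in such $y$.

For every word, $\Phi(\tau\sigma+u_0)=A+O(1/n)$. The factor $\exp(\tau\sigma\cdot u_0)$ is bounded, and $E(x\cdot\sigma)^2=1$ for every unit vector $x$. Differentiating $g_1$ by the product rule therefore gives

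$$\nabla g_1(u_0)=\nabla\Psi(u_0)/A+o(1),\qquad\nabla^2g_1(u_0)=\nabla^2\Psi(u_0)/A+o(1).$$

The functions $\psi$ and $\Phi$ are invariant under multiplication of a single block by a word. Hence their gradients at $u_0$ vanish outside the block containing $e$, and their Hessians at $u_0$ are block diagonal. In each diagonal block, the last term of eq.(15) is $O(1/n^2)$. Since $\Phi(u_0)=1+O(1/n)$, replacing the other denominators by one costs $o(1/n)$ per block. Therefore

$$\nabla g_0(u_0)=-\nabla\Phi(u_0)+o(v),\qquad\nabla^2g_0(u_0)=-\nabla^2\Phi(u_0)+o(v).$$

*Derivatives of $\Psi$.* We have $\exp(\tau\sigma\cdot u_0)=A+BS$. By (C-1),

$$\nabla\Psi(u_0)=\tau B\,\mathbf 1_e=\frac{\tau^2B}\xi u_0,\qquad\nabla^2\Psi(u_0)=\tau^2\big(AI+B\,E[S\sigma\sigma^T]\big).$$

Again by (C-1), $E[S\sigma\sigma^T]$ is the adjacency matrix of the complete graph on $e$ together with a matching outside $e$. It is thus bounded above by $6\Pi+(I-\Pi)$.

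*Derivatives of $\Phi$.* Each row has probability $7/(\ell d)$. For a coordinate $a\in e$, the row $e$ contributes $tB(b)$ to the gradient, and each of the other $\ell-1$ rows through $a$ contributes $t\sinh b$. The remaining coordinates vanish. Hence $\nabla\Phi(u_0)=v\kappa u_0$.

Writing $\sigma_{e'}$ for the restriction of $\sigma$ to a row $e'$, extended by zero,

$$\nabla^2\Phi(u_0)=\frac v\ell\sum_{e'}E\Big[\sigma_{e'}\sigma_{e'}^T\exp\Big(b\sum_{a\in e\cap e'}\sigma_a\Big)\Big].$$

All the terms are positive semidefinite. A row disjoint from $e$ contributes the projection onto its coordinates, and each coordinate outside $e$ lies in at least $\ell-1$ such rows. A row meeting $e$ only in $a$ contributes a matrix with $(a,a)$ entry $\cosh b$ and with $(a,a')$ entries zero for $a'\ne a$. Therefore

$$\nabla^2\Phi(u_0)\succeq v\big(1-\tfrac1\ell\big)\{(\cosh b)\Pi+(I-\Pi)\}.$$

Combining these formulas gives eq.(13). $\square$

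**Lemma 7.** *Assume (A-2), and fix $\eta>0$, $H$, $M$ and a mixture $f^\circ$. Let $\mathcal M_N$ consist of the mixtures with at most $H$ components in $\Theta_\eta$ which satisfy $\mathrm{KL}(f)\le M$ or $L_N(f)\ge L_N(f^\circ)$. Then $\sup_{\mathcal M_N}|L_N-L|\to0$ almost surely.*

*Proof.* All these densities are at most $(2\pi\eta)^{-D/2}$. Also, $\phi_\beta\to0$ uniformly on balls as $\beta\to\infty$ in $\Theta_\eta$. Fix a ball of $P$-probability greater than $1/2$. Almost surely, for large $N$, a mixture which is uniformly small enough on this ball violates both defining conditions. So there are $a>0$ and a compact subset of $\bar\Theta_\eta$ such that, eventually, every $f\in\mathcal M_N$ has a component of weight at least $a$ in this set.

Let the remaining components range over the one-point compactification of $\bar\Theta_\eta$, with $\phi_\infty=0$. On the resulting compact parameter space, $\log f(x)$ is continuous for each $x$, and $|\log f(x)|\le C(1+|x|^2)$. The uniform strong law of large numbers holds for a continuously and compactly parametrized family with an integrable envelope [13], and this proves the assertion. $\square$

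## References

[1] K. Fukumizu, S. Akaho, and S. Amari. Critical lines in symmetry of mixture models and its application to component splitting. *Advances in Neural Information Processing Systems*, 15, 2003.

[2] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *Advances in Neural Information Processing Systems*, 29, 2016.

[3] A. Balanov and T. Bendory. Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252, 2026.

[4] M. Zhou, W. Xu, M. Fazel, and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

[5] Y. Zhang, M. Zhou, W. Xu, M. Fazel, and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

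[6] J. Q. Li and A. R. Barron. Mixture density estimation. *Advances in Neural Information Processing Systems*, 12, 2000.

[7] J. J. Verbeek, N. Vlassis, and B. Kröse. Efficient greedy learning of Gaussian mixture models. *Neural Computation*, 15(2):469–485, 2003.

[8] Q. Liu, L. Wu, and D. Wang. Splitting steepest descent for growing neural architectures. *Advances in Neural Information Processing Systems*, 32, 2019.

[9] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11(1):86–94, 1983.

[10] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *Proceedings of AISTATS*, 2016.

[11] Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.

[12] O. Regev and A. Vijayaraghavan. On learning mixtures of well-separated Gaussians. *Proceedings of FOCS*, 2017.

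[13] R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40(2):633–643, 1969.
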